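# Sharp Limits of Membership Inference Attacks on Empirical Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** A membership inference attack (MIA) tries to decide whether a given record was used to train a model. Aubinais, Gassiat and Piantanida expressed the advantage of the best attack as a divergence. They proved that it is $O(n^{-1/2})$ for functions of the empirical mean of a statistic $L$ with an absolutely continuous part and a finite third moment. We determine exactly which moment conditions give this guarantee. A finite moment of order $\log|L|\cdot\log\log\log|L|$ is enough, and no moment of smaller order is. When members and non-members are weighted unequally, the threshold is $\log|L|$. The guarantees follow from finite-sample bounds that assume no moment, are explicit in the dimension, and allow integer-valued statistics. For statistics with values in $\{0,\dots,M\}^d$ we prove matching lower bounds, which give the worst-case advantage up to constants for all $n$, $d$ and $M$.

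## 1 Introduction

A published model can betray the presence of an individual in its training set. This was observed for averages of genomic data (Homer et al., 2008) and later for machine learning models (Shokri et al., 2017). To certify a learning procedure, one needs a bound that holds for every attack.

Aubinais, Gassiat and Piantanida (2023), hereafter AGP, showed that the security of a procedure equals $1-\Delta_n$ for an explicit divergence $\Delta_n$. This identity is exact, so the strength of a certificate depends on how well $\Delta_n$ can be bounded. For continuous data, their guarantee concerns functions of an empirical mean and reads $\Delta_n=O(n^{-1/2})$. Its proof uses a central limit theorem in total variation, which brings in a third moment and an unspecified dependence on the dimension. This is the theorem that we improve.

Some tail condition is unavoidable. A large number has many digits, and the digits of a sum can record how often each rare value occurred. We show that this effect determines the moment condition, far below the range where a Gaussian approximation holds.

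### 1.1 Contributions

- **Finite-Sample Bounds without Moments.** Theorem 1 bounds $\Delta_n$ in terms of the tail of the statistic. Any moment of positive order gives $\Delta_n\lesssim\sqrt{d/N}$ for large $N$, where $N$ is an explicit effective sample size proportional to $n$.

- **A Necessary and Sufficient Moment Condition.** Theorem 4 characterizes all nondecreasing functions $\Psi$ for which a finite $\Psi$-moment guarantees $\Delta_n=O(n^{-1/2})$. The function $t^3$ of AGP can be replaced by $\log t\cdot\log\log\log t$, and by nothing of smaller order.

- **Exact Rates for Logarithmic Moments.** Corollary 6 gives the worst-case rate under a bound on the moment of order $(\log|L|)^p$, for every $p>0$. With equal weights and $p=1$, it is $\sqrt{\log\log n/n}$.

- **The Worst Case for Discrete Data.** Theorem 7 determines the largest $\Delta_n$ for statistics in $\{0,\dots,M\}^d$, with arbitrary dependence between coordinates. It shows that both bounds of Theorem 1 are attained up to constants.

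### 1.2 Related Works

**Attacks on Means.** Sankararaman et al. (2009) analyzed the optimal attack for independent binary coordinates, and Dwork et al. (2015) built attacks that tolerate noise. Azize and Basu (2025) computed the asymptotic leakage of a fixed target, assuming independent coordinates and more than four moments. Haghifam et al. (2025) studied how many reference samples an attacker needs against Gaussian means.

**Security without Noise.** Bhaskar et al. (2011) used the randomness of the data to protect exact answers, under specific distributional assumptions. Aubinais et al. (2025) applied the framework of AGP to quantized models. For general empirical means, the closest earlier result we know is AGP's own theorem.

**Random Walks.** For a fixed shift, the distance between a random walk and its translate is $O(n^{-1/2})$ as soon as their laws overlap at some time (Murphy, 2017, Theorem 1.3). No moment is needed, but the constant depends on the shift. Here the shift is a random record, and the difficulty is to average over it.

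The usual tool for such averages is entropy (Kaimanovich and Vershik, 1983; Benjamini et al., 2015, Theorem 8). It gives $\Delta_n^2\lesssim H/n$ for a discrete sum of entropy $H$, which misses the rate $n^{-1/2}$ even for coin tosses. We start from this argument. Our main new step, Proposition 11, gains a logarithmic factor on its left-hand side. Other borrowed techniques are credited where they are used.

## 2 Background and Problem Setup

Let $z_0,z_1,\dots,z_n$ be i.i.d. with law $P$ on $\mathcal Z$. Let $G=\mathbb R^{d_1}\times\mathbb Z^{d_2}$ with $d=d_1+d_2\ge1$, and write $|x|=\max_i|x_i|$. For measurable maps $L:\mathcal Z\to G$ and $F$, the learning procedure outputs
$$\hat\theta_n=F(S_n/n),\qquad S_n=\sum_{j=1}^nL(z_j).$$
We write $X=L(z_1)$ and denote its law by $\mu$.

Let $\mathbb P_1$ and $\mathbb P_0$ be the laws of $(\hat\theta_n,z_1)$ and $(\hat\theta_n,z_0)$. An attack is a measurable map $\phi(\theta,z)\in\{0,1\}$. Given a fraction $\nu\in(0,1)$ of non-members and a weight $\lambda>0$, AGP define accuracy and security by
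$$\mathrm{Acc}(\phi)=\nu\,\mathbb P_0(\phi=0)+\lambda(1-\nu)\,\mathbb P_1(\phi=1),\qquad \mathrm{Sec}_n=\frac{\nu+\lambda(1-\nu)-\sup_\phi\mathrm{Acc}(\phi)}{\min(\nu,\lambda(1-\nu))}.$$
Put $\gamma=\nu/(\lambda(1-\nu))$, $g=\max(\gamma,1/\gamma)$ and $\mathcal E_g(Q,Q')=\sup_A[Q(A)-gQ'(A)]$. Their key identity can be written
$$\mathrm{Sec}_n=1-\Delta_n,\qquad \Delta_n=\begin{cases}\mathcal E_g(\mathbb P_1,\mathbb P_0)&\text{if }\gamma\ge1,\\ \mathcal E_g(\mathbb P_0,\mathbb P_1)&\text{if }\gamma\le1.\end{cases}\tag{1}$$
The balanced case $\gamma=1$ gives the total variation distance, and it is the least secure case.

**Theorem (AGP, Section 5.1).** *Let $G=\mathbb R^d$. If $\mu$ has a nonzero absolutely continuous part and $\mathbb E|X|^3<\infty$, then $\Delta_n\le\max(1,\gamma)\big(c_{L,P}+\tfrac12\sqrt{d/n}\big)n^{-1/2}$.*

We use a weaker regularity assumption. Let $\mathfrak m$ be the product of Lebesgue measure and counting measure on $G$.

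**Hypothesis (H).** Some convolution power of $\mu$ is not singular with respect to $\mathfrak m$.

Let $U$ be the uniform law on $[0,1]^{d_1}\times\{0\}$. Under (H) there are an integer $m\ge0$, a number $\beta\in(0,1]$ and a point $x_0\in G$ such that
$$\mu^{*m}\ge\beta\,\delta_{x_0}*U\tag{2}$$
(see Appendix A.1). We call $N=\beta n/(m+1)$ the **effective sample size**. If $G=\mathbb Z^d$, then (H) always holds, and we take $m=0$, $\beta=1$ and $N=n$.

The letter $C$ denotes absolute constants, and subscripts indicate dependence on parameters. We write $\asymp$ for equality up to constant factors.

## 3 Finite-Sample Assessment of Membership Inference Attacks

Our bounds use the function
$$\omega(s)=\sqrt{\frac{s}{\log(e/s)}}\quad(0<s\le1),\qquad \omega(s)=1\quad(1\le s\le\infty).$$
The proofs for this section are in Appendix A.

**Theorem 1 (Security without moments).** *Assume (H).*

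*(i) Let $1\le M_0\le M_1\le\dots\le\infty$ tend to infinity. Set $q_0=\mathbb P(|X|\le M_0)$ and $q_j=\mathbb P(M_{j-1}<|X|\le M_j)$ for $j\geq1$. For every $\gamma$,*
$$\Delta_n\le C\sum_{j:\,q_j>0}q_j\,\omega\!\left(\frac{d\log(1+Nq_jM_j)}{Nq_j}\right).$$

*(ii) If $\gamma\ne1$, then for every $M\ge1$,*
$$\Delta_n\le2\,\mathbb P(|X|>M)+C\Big(\frac{g+1}{g-1}\Big)^3\,\frac{d\log(1+dM)}{N}.$$

In (i), the argument of $\omega$ is the number of digits in the sum of the records of the $j$-th shell, divided by the effective number of those records. By dominated convergence, (H) alone implies $\Delta_n\to0$.

**Corollary 2.** *Assume (H) and $\mathbb E|X|^p\le M^p$ for some $p>0$ and $M\ge1$. If $N\ge\max(2,d^2,M)$, then*
$$\Delta_n\le C_p\sqrt{d/N}\quad\text{for every }\gamma,\qquad\qquad \Delta_n\le C_{p,\gamma}\,\frac{d\log N}{N}\quad\text{for }\gamma\ne1.$$

Under the assumptions of AGP, this makes the dimension explicit and removes the factor $\max(1,\gamma)$. For $\gamma\neq1$ it also nearly squares the rate.

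**Remark 3 (Role of (H)).** Some regularity is needed even for bounded statistics. If $L$ is injective and takes countably many rationally independent values, then $S_n$ reveals the empirical distribution, and $\Delta_n$ can decay arbitrarily slowly (AGP, Appendix C).

A very small perturbation can replace (H). Suppose $|L|\le1$, and add to each $L(z_j)$ an independent hidden variable, uniform on $[0,\sigma]^d$ with $0<\sigma\le1$. Then, for every $P$,
$$\Delta_n\le C\,\omega\big(d\log(1+n/\sigma)/n\big).\tag{3}$$
For $n\ge d^2$ this is at most $C\sqrt{d/n}$, even with $\sigma=n^{-10}$.

## 4 A Logarithmic Moment Decides the Rate

Let $\Psi:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\Psi(e)>0$. For a given $\gamma$, call $\Psi$ **sufficient** if $\Delta_n=O(n^{-1/2})$ for every $(P,L,F)$ satisfying (H) and $\mathbb E\Psi(|X|)<\infty$. Define
$$\Gamma_J(\Psi)=\sum_{j=0}^{J-1}\frac{2^j}{(J-j)\,\Psi(e^{2^j})}.$$
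The next theorem is our main result. The proofs for this section are in Appendix B.

**Theorem 4 (Exact moment condition).**

*(i) For $\gamma=1$, $\Psi$ is sufficient if and only if $\sup_J\Gamma_J(\Psi)<\infty$.*

*(ii) For $\gamma\ne1$, $\Psi$ is sufficient if and only if $\liminf_{t\to\infty}\Psi(t)/\log t>0$. In that case $\Delta_n=o(n^{-1/2})$.*

*Whenever $\Psi$ is not sufficient, there is a law on $\mathbb R$ with density at most $1$ and finite $\Psi$-moment whose sample mean satisfies $\limsup_n\sqrt n\,\Delta_n=\infty$.*

The counterexamples satisfy the regularity assumption of AGP, so the characterization is also exact in their setting.

**Corollary 5.** *Let $\Psi_*(t)=\log t\cdot\log\log\log t$ for $t\ge e^{e^e}$, and $\Psi_*(t)=e^e$ otherwise. If (H) holds and $\mathbb E\Psi_*(|X|)<\infty$, then*
$$\mathrm{Sec}_n\ge1-C_{L,P}\,n^{-1/2}\qquad\text{for all }n,\nu,\lambda\text{ and }F.$$
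*This statement is false for every $\Psi=o(\Psi_*)$.*

We also obtain the rates below the threshold. For $p>0$, let $\mathcal C_p$ be the class of laws $\mu$ on $\mathbb R^d$ with $\mu\ge\frac12U$ and $\mathbb E(\log^+|X|)^p\le1$.

**Corollary 6.** *Fix $d$, $p$ and $\gamma$, and let $\hat\theta_n=S_n/n$. As $n\to\infty$, the order of $\sup_{\mu\in\mathcal C_p}\Delta_n$ is exactly as follows.*

| | $p<1$ | $p=1$ | $p>1$ |
|---|---|---|---|
| $\gamma=1$ | $n^{-p/(p+1)}$ | $\sqrt{\log\log n/n}$ | $n^{-1/2}$ |
| $\gamma\ne1$ | $n^{-p/(p+1)}$ | $n^{-1/2}$ | $n^{-p/(p+1)}$ |

**Example (Linear regression).** Let the law of $z=(x,y)\in\mathbb R^s\times\mathbb R$ have a nonzero absolutely continuous part. The least squares estimator is a function of the mean of $L(z)=((x^ix^j)_{i\le j},(x^iy)_i)$. The sum of $s$ such terms is $(\mathbb X^T\mathbb X,\mathbb X^T\mathbb Y)$, where $\mathbb X$ is the square design matrix. This map is a submersion wherever $\mathbb X$ is invertible, so (H) holds.

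Hence $\Delta_n=O(n^{-1/2})$ as soon as $\mathbb E(\log^+|z|)^p<\infty$ for some $p>1$. This covers Cauchy covariates and noise. By comparison, a third moment of $L$ requires six moments of $x$, and for $s\ge2$ the law of $L(z)$ itself is singular.

## 5 Security Is Precision Dependent

Let $\Delta^*(n,d,M)$ be the supremum of $\Delta_n$ over all $(P,L,F)$ such that $L$ takes values in $\{0,\dots,M\}^d$. The following result is proved in Appendix C.

**Theorem 7 (Worst case for discrete statistics).** *For all integers $n,d,M\ge1$,*
$$\Delta^*(n,d,M)\asymp\begin{cases}\omega\!\left(\dfrac{d\log(1+nM)}{n}\right)&\text{if }\gamma=1,\\[3mm] \min\!\left(1,\dfrac{d\log(1+dM)}{n}\right)&\text{if }\gamma\ne1.\end{cases}$$
*The constants are absolute in the first case and depend only on $\gamma$ in the second.*

Solving for $n$, the sample size needed to guarantee security $1-\varepsilon$ for every distribution and every $\nu$ is, for small $\varepsilon$, of order
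$$\frac d{\varepsilon^2}\left(1+\frac{\log(dM)}{\log(1/\varepsilon)}\right).$$
The discrete bound of AGP applies to arbitrary procedures, and on this alphabet it can require of order $(M+1)^d/\varepsilon^2$ samples. For binary attributes and fixed small $\varepsilon$, the worst case needs of order $d\log d$ samples, whereas the scale for independent attributes is $d$ (Sankararaman et al., 2009).

## 6 Summary and Discussion

For functions of empirical means, security at rate $n^{-1/2}$ needs only slightly more than a logarithmic moment, and Theorem 4 gives the exact requirement. The same finite-sample bounds determine the worst case for bounded integer statistics.

The necessity statements concern classes of distributions. A particular law with heavier tails can still be secure. The attacks behind our lower bounds use the exact released value, and those of Theorem 7 need not be efficient. We have not optimized the constants, and we do not treat procedures that are not functions of an empirical mean.

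## Appendix A. Proofs of Section 3

### A.1 Preliminaries

**Proof of (2).** The case $d_1=0$ is trivial. Otherwise, some power of $\mu$ dominates $f(x)\,dx\otimes\delta_u$ for a bounded, integrable, nonzero $f\ge0$. The function $f*f$ is continuous and nonzero, so it has a positive lower bound on a cube of some side $r$. For $l\ge2$, the $l$-fold convolution of the indicator of this cube is continuous and positive inside a cube of side $lr$. Taking $lr>1$ gives (2). ∎

**Shift distances.** For a probability $\pi$ on $G$, put
$$\tau_g(\pi,y)=\mathcal E_g(\pi,\delta_y*\pi),\qquad \tau=\tau_1\ge\tau_g.$$
These quantities are lower semicontinuous in $y$ and convex in $\pi$. They do not increase when $\pi$ is convolved with a probability. The function $\tau(\pi,\cdot)$ is even and subadditive.

Let $z,z'\sim P$ and $S'\sim\mu^{*(n-1)}$ be independent. Then $\mathbb P_1$ and $\mathbb P_0$ are the images of the laws of $(L(z)+S',z)$ and $(L(z')+S',z)$ under the same map. Conditioning on $(z,z')$ in (1) gives
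$$\Delta_n\le\mathbb E\,\tau_g(\mu^{*(n-1)},X-X'),\tag{4}$$
where $X'$ is an independent copy of $X$.

If $\pi\ge q\,\delta_x*\pi'$ for a probability $\pi'$, expanding the convolution power gives
$$\tau(\pi^{*k},y)\le\mathbb E\,\tau(\pi'^{*\kappa},y),\qquad\kappa\sim\mathrm{Bin}(k,q).\tag{5}$$
We also use the standard bound $\mathbb E[1/(\kappa+1)]\le1/((k+1)q)$.

**Properties of $\omega$.** The function $\omega$ is nondecreasing and satisfies $\omega(s)\le\min(1,\sqrt s)$. The ratio $\omega(s)/s$ is nonincreasing, so $\omega$ is subadditive and $\omega(cs)\le c\,\omega(s)$ for $c\ge1$. Moreover,
$$\omega\big(\log(1+v)/v\big)\le\sqrt{2/v}\qquad(v>0).\tag{6}$$
This is trivial for $v\le1$. For $v\ge1$ the argument $s$ is at most $v^{-1/2}$, so $\log(e/s)\ge\frac12\log(1+v)$.

Let $\psi(t)=t^2\log(e^2/t)$, with $\psi(0)=0$. It is increasing and convex on $[0,1]$. For $t\in[0,1]$ and $c\ge1$,
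$$\psi(t)\le cs\quad\Longrightarrow\quad t\le2c\,\omega(s).\tag{7}$$
Only the case $s\le1$ needs proof. There $\omega(s)\le\sqrt s$ gives $\psi(\omega(s))\ge s/2$, while convexity gives $\psi(t/(2c))\le s/2$.

### A.2 Smoothing by convolution

The first lemma is a classical type of concentration bound; see Kesten (1969) and Mattner and Roos (2007).

**Lemma 8.** *Let $V_1,\dots,V_h$ be independent, with $V_i$ uniform on $\{0,\dots,K_i-1\}$ and $K_i\ge K\ge2$. For nonzero integers $u_i$,*
$$\max_x\mathbb P\Big(\sum_iu_iV_i=x\Big)\le\frac4{K\sqrt h}.$$

*Proof.* The case $h=1$ is clear, so let $h\ge2$. Let $\varphi_i$ be the characteristic function of $V_i$. By Fourier inversion, Hölder's inequality and periodicity, it suffices to bound $\frac1\pi\int_0^\pi|\varphi_i|^h$ for each $i$.

For $t\le\pi/K_i$, the inequality $\cos u\le1-2u^2/\pi^2$ on $[-\pi,\pi]$ gives
$$|\varphi_i(t)|^2\le1-\frac{2t^2}{\pi^2}\cdot\frac{K_i^2-1}6\le e^{-K_i^2t^2/(4\pi^2)}.$$
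For $\pi/K_i\le t\le\pi$ we have $|\varphi_i(t)|\le\pi/(K_it)$. Hence
$$\frac1\pi\int_0^\pi|\varphi_i|^h\le\frac{\sqrt{2\pi}}{K_i\sqrt h}+\frac1{K_i(h-1)}\le\frac4{K\sqrt h}.\qquad∎$$

The next two lemmas adapt to a fixed shift an idea of Bobkov, Chistyakov and Götze (2014). They write a density of bounded variation as a mixture of uniform densities and then convolve three copies.

**Lemma 9.** *Let $\pi$ be a probability on $G$ and let $y\in G\setminus\{0\}$. Then $\pi$ is the law of $R+Vy$, where, conditionally on a pair $(R,K)$, the variable $V$ is uniform on $\{0,\dots,K-1\}$, and $\mathbb E[1/K]=\tau(\pi,y)$.*

*Proof.* Each point of $G$ is uniquely $r+iy$ with $i\in\mathbb Z$ and $0\le\langle r,y\rangle<\langle y,y\rangle$. Under $\pi$, let $f_r$ be the conditional mass function of $i$ given $r$. Translation by $y$ leaves $r$ unchanged, so
$$\tau(\pi,y)=\mathbb E\sum_i(f_r(i)-f_r(i-1))_+.$$
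For a finite interval $I\subset\mathbb Z$, let $w_r(I)$ be the Lebesgue measure of the set of $t>0$ for which $I$ is a maximal interval of $\{f_r>t\}$. Then $f_r=\sum_Iw_r(I)\mathbf 1_I$. Counting left endpoints gives $\sum_Iw_r(I)=\sum_i(f_r(i)-f_r(i-1))_+$.

Draw $r$, then draw $I$ with probability $|I|w_r(I)$. Set $K=|I|$ and $R=r+(\min I)y$. ∎

**Lemma 10.** *Let $t=\tau(\pi,y)$.*

*(a) If $t\le1/2$, then $\tau(\pi^{*k},y)\le16t/\sqrt k$ for all $k\ge1$.*

*(b) If $g>1$, then $\tau_g(\pi^{*3},y)\le\big(\frac{g+1}{g-1}\big)^3t^3$.*

*Proof.* Assume $y\ne0$, and take $k$ independent copies $(R_i,K_i,V_i)$ from Lemma 9. Let $f$ be the mass function of $\sum_iV_i$ given all the pairs $(R_i,K_i)$. By convexity, for any $g\geq1$,
$$\tau_g(\pi^{*k},y)\le\mathbb E\sum_x(f(x)-gf(x-1))_+.\tag{8}$$

(a) A convolution of discrete uniform laws is log-concave, hence unimodal. So for $g=1$ the sum in (8) equals $\max f$.

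Let $\kappa$ count the indices $2\le i\le k$ with $K_i>1/(2t)$. These $K_i$ are at least $2$. By Markov's inequality, $\kappa$ is binomial with success probability at least $1/2$. If $\kappa\ge1$, Lemma 8 gives $\max f\le8t/\sqrt\kappa$. If $\kappa=0$, we use $\max f\le1/K_1$, which has mean $t$ and is independent of $\kappa$. Therefore
$$\mathbb E\max f\le8\sqrt2\,t\,\mathbb E(\kappa+1)^{-1/2}\le16t/\sqrt k.$$

(b) Take $k=3$. Let $\mathcal V_x$ be the set of $v\in\prod_i\{0,\dots,K_i-1\}$ with coordinate sum $x$. For $x\ge1$, lowering the $i$-th coordinate by one shows that
$$x|\mathcal V_x|=\sum_i\sum_{v\in\mathcal V_x}v_i\le\sum_i\sum_{w\in\mathcal V_{x-1}}(w_i+1)=(x+2)|\mathcal V_{x-1}|.$$
Thus $f(x)\le gf(x-1)$ whenever $x\ge2/(g-1)$. The sum in (8) is then at most the conditional probability that every $V_i$ is at most $2/(g-1)$. This probability is at most $\big(\frac{g+1}{g-1}\big)^3/(K_1K_2K_3)$. Take expectations. ∎

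### A.3 A logarithmic gain in the entropy method

**Proposition 11.** *Let $\rho$ be a probability on $G$ supported in $\{|x|\le M\}$, with $M\ge1$. Let $Y,Y'\sim\rho$ be independent. For every $k\ge0$,*
$$\mathbb E\,\psi\Big(\tau\big((\rho*U)^{*k},Y-Y'\big)\Big)\le C\,\frac{d\log(1+(k+1)M)}{k+1}.$$

*Proof.* The case $k=0$ follows from $\psi\le2$. Let $k\ge1$, and put $\pi_i=(\rho*U)^{*i}$ and $t_i=\tau(\pi_i,Y-Y')$. We bound $\sum_{i\le k}t_i^2$ from above by entropy and from below by Lemma 10.

*Upper bound.* Let $h$ denote entropy relative to $\mathfrak m$. For $i\ge1$, the law $\pi_i$ has density at most $1$ and is carried by a set of measure at most $(3iM)^d$. Hence $0\le h(\pi_i)\le d\log(3iM)$. Convolution does not decrease entropy, so
$$\int\mathrm{KL}(\delta_y*\pi_i\,\|\,\rho*\pi_i)\,d\rho(y)=h(\rho*\pi_i)-h(\pi_i)\le h(\pi_{i+1})-h(\pi_i).$$
The triangle inequality and Pinsker's inequality give $\mathbb Et_i^2\le2(h(\pi_{i+1})-h(\pi_i))$. Summing over $i$,
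$$\mathbb E\sum_{i=1}^kt_i^2\le2d\log(3(k+1)M).\tag{9}$$

*Lower bound.* Fix $(Y,Y')$ and put $v=kt_k^2$. Let $1\le i\le k$. If $t_i\le1/2$, Lemma 10(a) applied to $\lfloor k/i\rfloor$ copies of $\pi_i$ gives $t_k\le16t_i\sqrt{2i/k}$. Otherwise $t_i^2>1/4$. In both cases,
$$t_i^2\ge\frac1{512}\cdot\frac v{v+i}.$$
If $v\ge1$, it follows that
$$512\sum_{i=1}^kt_i^2\ge v\log\Big(1+\frac k{v+1}\Big)\ge v\log\Big(1+\frac1{2t_k^2}\Big)\ge\frac15\,k\,\psi(t_k).$$
The last step uses $\log(1+1/(2t^2))\ge\frac15\log(e^2/t)$ on $(0,1]$. This holds at $t=1$, and the difference grows as $t$ decreases.

If $v<1$, then $k\psi(t_k)\le k\psi(k^{-1/2})=2+\frac12\log k$. So in all cases
$$k\,\psi(t_k)\le2560\sum_{i=1}^kt_i^2+2+\tfrac12\log k.$$
Take expectations and apply (9). ∎

**Lemma 12.** *Assume (2). Let $\rho,Y,Y'$ be as in Proposition 11, with $\mu\ge q\rho$. For every integer $l\ge1$ and every $0<v\le\beta ql/(m+1)$,*
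$$\mathbb E\,\tau(\mu^{*(l-1)},Y-Y')\le C\,\omega\big(d\log(1+vM)/v\big).$$

*Proof.* We have $\mu^{*(m+1)}\ge\beta q\,\delta_{x_0}*\rho*U$. Let $k=\lfloor(l-1)/(m+1)\rfloor$ and $\kappa\sim\mathrm{Bin}(k,\beta q)$. Since $k+1\ge l/(m+1)$, we have $\mathbb E[1/(\kappa+1)]\le1/v$. By (5), Jensen's inequality and Proposition 11,
$$\psi\big(\mathbb E\,\tau(\mu^{*(l-1)},Y-Y')\big)\le Cd\;\mathbb E\,\frac{\log(1+(\kappa+1)M)}{\kappa+1}\le Cd\,\frac{\log(1+vM)}v.$$
The second inequality holds because $u\mapsto u\log(1+M/u)$ is concave and increasing. Conclude with (7). ∎

### A.4 Proofs of the stated results

**Proof of Theorem 1(i).** Write $D(x,x')=\tau(\mu^{*(n-1)},x-x')$. For $q_j>0$, let $\mu_j$ be $\mu$ conditioned on the $j$-th shell, and let $\mu_{\le j}$ be $\mu$ conditioned on $\{|x|\le M_j\}$. Put $\rho_j=(\mu_j+\mu_{\le j})/2$, so that $\mu\ge q_j\rho_j$. By (4) and the symmetry of $D$,
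$$\Delta_n\le2\sum_jq_j\iint D\,d\mu_j\,d\mu_{\le j}\le4\sum_jq_j\iint D\,d\rho_j\,d\rho_j.$$
If $M_j<\infty$, apply Lemma 12 with $l=n$ and $v=Nq_j$. If $M_j=\infty$, use $D\le1$. ∎

**Proof of Theorem 1(ii).** We may assume $\mathbb P(|X|\le M)\ge1/2$. Let $\bar\mu$ be $\mu$ conditioned on $\{|x|\le M\}$. Put $l=\lceil n/3\rceil$ and
$$D(x,x')=\tau(\mu^{*(l-1)},x-x'),\qquad u(x)=\int D(x,x')\,d\bar\mu(x').$$
The triangle inequality gives $D(x,x')\le u(x)+u(x')$. Since $3(l-1)\le n-1$, (4) and Lemma 10(b) give
$$\Delta_n\le2\,\mathbb P(|X|>M)+8\Big(\frac{g+1}{g-1}\Big)^3\int u^3\,d\bar\mu.$$

Fix $t\in(0,1)$ with $q=\bar\mu(u>t)>0$. Let $\rho$ be the average of $\bar\mu$ and $\bar\mu(\cdot\mid u>t)$, so that $\mu\ge(q/2)\rho$. Lemma 12 with $v=Nq/6$ gives
$$t\le2\iint D\,d\rho\,d\rho\le C\sqrt{d\log(1+vM)/v}.$$
Thus $v\le a\log(1+vM)$ with $a=C^2d/t^2$. From $\log(1+x)\le\sqrt x$ we get $v\le a^2M$, and substituting back gives $v\le2a\log(1+aM)$. Therefore
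$$\bar\mu(u>t)\le C\,\frac{d\log(1+dM)}N\cdot\frac{\log(e/t)}{t^2}.$$
Integrating against $3t^2\,dt$ over $(0,1)$ completes the proof. ∎

**Proof of Corollary 2.** Take $M_0=MN^{1/p}$ and $M_1=\infty$. Then $q_1\le1/N$ and $\log(1+NM_0)\le C_p\log N$. Since $q_0\,\omega(s/q_0)\le\omega(s)$, Theorem 1(i) gives
$$\Delta_n\le C_p\,\omega(d\log N/N)+C/N.$$
As $d\le\sqrt N$, the number $s=d\log N/N$ is at most $1$, and
$$\log(e/s)\ge1+\tfrac12\log N-\log\log N\ge\tfrac14\log N.$$
So $\omega(s)\le2\sqrt{d/N}$. The second bound is Theorem 1(ii) at radius $M_0$. ∎

**Proof of (3).** Take $G=\mathbb R^d$ and let $\rho$ be the law of $X/\sigma$. The argument for (4) gives $\Delta_n\le\mathbb E\,\tau((\rho*U)^{*(n-1)},Y-Y')$. Apply Proposition 11 with $M=1/\sigma$, then Jensen's inequality and (7). ∎

## Appendix B. Proofs of Section 4

Write $\ell_j=2^{-j}\Psi(e^{2^j})$, so that $\Gamma_J=\sum_{j<J}1/((J-j)\ell_j)$.

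### B.1 Sufficiency in Theorem 4

**The case $\gamma=1$.** For $j\ge0$, put
$$r_j=\mathbb P\big(e^{2^j}<|X|\le e^{2^{j+1}}\big),\qquad w_j=2^jr_j,\qquad W=\sum_jw_j.$$
Then $\sum_jw_j\ell_j\le\mathbb E\Psi(|X|)$ and $W\le\mathbb E\log^+|X|$.

Apply Theorem 1(i) with $M_j=e^{2^j}$. We use $\log(1+ve^{2^{j+1}})\le2^{j+1}+\log(1+v)$, the subadditivity of $\omega$, and (6). Omitting empty shells, we obtain
$$\sqrt N\,\Delta_n\le Cd\Big(1+\sum_j\sqrt{r_j}+\sum_jT_j\Big),\qquad T_j=\sqrt N\,r_j\,\omega\Big(\frac{2^j}{Nr_j}\Big)\le\min\big(\sqrt N\,r_j,\sqrt{w_j}\big).\tag{10}$$
Assume $N\ge1$ and choose $J$ with $4^J\le N<4^{J+1}$. There are three kinds of indices.

- If $j\ge J$, then $T_j\le2w_j$.
- If $j<J$ and $w_j<2^{j-J}$, then $T_j\le2^{(j-J)/2}$.
- If $j<J$ and $w_j\ge2^{j-J}$, then the argument of $\omega$ is $s=4^j/(Nw_j)\le2^{j-J}$. Hence $T_j=\sqrt{w_j/\log(e/s)}\le\sqrt{2w_j/(J-j)}$.

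The Cauchy–Schwarz inequality gives $\sum_j\sqrt{r_j}\le\sqrt{2W}$ and $\sum_{j<J}\sqrt{w_j/(J-j)}\le(\Gamma_J\sum_jw_j\ell_j)^{1/2}$. Therefore
$$\sqrt N\,\Delta_n\le Cd\Big(1+W+\sqrt{\Gamma_J\,\mathbb E\Psi(|X|)}\Big).\tag{11}$$
Finally, $1/\ell_j\le\Gamma_{j+1}$, so $W\le(\sup_J\Gamma_J)\,\mathbb E\Psi(|X|)$. The right-hand side of (11) is thus bounded in $n$.

**The case $\gamma\ne1$.** The condition on $\Psi$ implies $\mathbb E\log^+|X|<\infty$. Apply Theorem 1(ii) with $\log M=\varepsilon\sqrt n$. The first term is $o(n^{-1/2})$, so $\limsup_n\sqrt n\,\Delta_n\le C_\gamma\,\varepsilon\,d(m+1)/\beta$. Let $\varepsilon\to0$. ∎

### B.2 Attacks that recover counts

From now on, $\eta=1/(256g^4)$ and $\hat\theta_n=S_n/n$. Let $E_1,\dots,E_K$ be disjoint measurable subsets of $\mathcal Z$, with masses $p_k=P(E_k)$ and counts $B_k=\#\{1\le i\le n:z_i\in E_k\}$. Call these cells **readable** if there are functions $\hat B_k$ of $S_n$ whose error probabilities $e_k=\mathbb P(\hat B_k\ne B_k)$ satisfy
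$$\sum_k\sqrt{p_k}\,e_k\le\eta\sum_k\sqrt{p_k}.$$

**Lemma 13.** *Suppose the cells are readable.*

*(a) If $\gamma=1$ and $1/n\le p_k\le1/2$ for all $k$, then $\Delta_n\ge\frac1{11}\sum_k\sqrt{p_k/n}$.*

*(b) For any $\gamma$, if $p_k=1/(4gn)$ for all $k$, then $\Delta_n\ge K/(8gn)$.*

*Proof.* Put $\zeta_k(u)=u-gnp_k$ if $\gamma\ge1$, and $\zeta_k(u)=np_k-gu$ otherwise. Let $Z_k=\zeta_k(B_k)$. In (1), take the event that, for some $k$, the test point lies in $E_k$ and $\zeta_k(\hat B_k)>0$. Exchangeability and the Cauchy–Schwarz inequality give
$$n\Delta_n\ge\sum_k\mathbb E\big[Z_k\mathbf 1\{\zeta_k(\hat B_k)>0\}\big]\ge\sum_k\Big(\mathbb E(Z_k)_+-\sqrt{e_k\,\mathbb EZ_k^2}\Big).$$
By concavity, the average of $\sqrt{e_k}$ with weights proportional to $\sqrt{p_k}$ is at most $\sqrt\eta=1/(16g^2)$.

(a) The variable $Z_k$ is centered, with variance $\sigma^2\in[np_k/2,np_k]$. Since $\sigma^2\ge1/2$, we have $\mathbb EZ_k^4\le3\sigma^4+\sigma^2\le5\sigma^4$. Hölder's inequality gives $\mathbb E|Z_k|\ge\sigma/\sqrt5$, so $\mathbb E(Z_k)_+\ge\sqrt{np_k/40}$. Conclude with $1/\sqrt{40}-1/16\ge1/11$.

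(b) We have $\mathbb P(B_k\ge1)\le\mathbb EB_k=1/(4g)$. For either form of $\zeta_k$, this gives $\mathbb E(Z_k)_+\ge3/(16g)$. Also $\mathbb EZ_k^2\le g/4+1/16\le g^2$. Hence $n\Delta_n\ge K\big(\frac3{16g}-\frac1{16g}\big)$. ∎

We store the counts in the digits of the sum. Given integers $n,D\ge1$, an **$(n,D)$-block** consists of masses $p_k$, integer atoms $a_k$ and integer bases $b_k$, for $1\le k\le K$, such that
$$a_1\ge4nD/\eta,\qquad b_k\ge\max(2,4np_k/\eta),\qquad a_{k+1}=b_ka_k\quad(k<K).$$
Its **mass** is $\sum_kp_k$ and its **cost** is $\sum_kp_k\Psi(a_k+1)$. A nonnegative integer variable $Y$ **carries** the block if $\mathbb P(Y=a_k)=p_k$ for all $k$ and
$$\mathbb P\big(Y\notin\{0,\dots,D-1\}\cup\{a_1,\dots,a_K\}\big)\le\eta/(4n).$$

**Lemma 14.** *Let $z=L(z)=Y+V$, where $Y$ carries an $(n,D)$-block and $V$ is an independent uniform variable on $[0,1)$. Then the cells $E_k=[a_k,a_k+1)$ are readable.*

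*Proof.* Set $\hat B_k=\lfloor S_n/a_k\rfloor\bmod b_k$. Outside an event of probability at most $\eta/4$, we have $S_n=T+\sum_iB_ia_i$ with $0\le T\le nD$. In that case $\hat B_k=B_k$, provided that $B_k<b_k$ and $nD+\sum_{i<k}B_ia_i<a_k$.

By Markov's inequality, the first condition fails with probability at most $\eta/4$. The second fails with probability at most $\eta/2$, because
$$nD+\sum_{i<k}np_ia_i\le\frac\eta4(a_1+\dots+a_k)\le\frac\eta2a_k.$$
So $e_k\le\eta$ for every $k$. ∎

### B.3 Necessity in Theorem 4

Suppose that the condition on $\Psi$ fails. We first prove the following claim.

**Claim.** *For all $D\ge1$ and $\varepsilon\in(0,1]$, there are arbitrarily large $n$ and $(n,D)$-blocks of mass and cost at most $\varepsilon$ such that, in the setting of Lemma 14, $\sqrt n\,\Delta_n\ge1/\varepsilon$ whenever $Y$ carries the block.*

**The case $\gamma\ne1$.** Fix $\delta=\varepsilon/(16g)$ and $b=\lceil1/\eta\rceil$. For large $K$, take
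$$n=\lceil(\delta K)^2\rceil,\qquad p_k=1/(4gn),\qquad b_k=b,\qquad a_1=\lceil4nD/\eta\rceil.$$
Lemmas 13(b) and 14 give $\sqrt n\,\Delta_n\ge K/(8g\sqrt n)\ge1/\varepsilon$.

For large $K$ we have $a_K+1\le b^{2K}$. The mass is then at most $\delta^{-2}/K$, and the cost is at most $\delta^{-2}\Psi(b^{2K})/K$. Since $\Psi$ is nondecreasing and $\liminf\Psi(t)/\log t=0$, both tend to zero along a subsequence.

**The case $\gamma=1$.** We first reduce to the case where $\ell_j\ge1$ for all $j$. Replacing $\Psi$ by $\max(\Psi,\log^+)$ only increases costs, and it replaces $\ell_j$ by $\max(\ell_j,1)$. We must check that $\Gamma_J$ stays unbounded.

This is clear if $\inf_j\ell_j>0$. Otherwise, for each $k$ there is $j\ge k$ with $\ell_j\le2^{-k}$. Monotonicity of $\Psi$ gives $\ell_{j-i}\le2^i\ell_j\le1$ for $0\le i\le k$. So the new $\Gamma_{j+1}$ is at least $\sum_{i=0}^k1/(i+1)$.

Assume now that $\ell_j\ge1$ for all $j$. Then
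$$\Gamma'_J:=\sum_{J/2\le j<J}\frac1{(J-j)\ell_j}\ge\Gamma_J-2$$
is unbounded. Take $J$ large with $\Gamma'_J\ge1$, and let $n=4^J$. For $J/2\le j<J$, write $i=J-j$ and put
$$w_j=\frac\varepsilon{\Gamma'_J\,\ell_j^2\,i}\le1,\qquad K_j=\Big\lfloor\frac{2^j}{100\,i}\Big\rfloor\ge\frac{2^j}{200\,i}.$$
Keep only the indices with $w_j\ge4^{-i}$. For each of them, in increasing order of $j$, create a group of $K_j$ atoms, each with mass $2^{-j}w_j/K_j$ and base $2^{20i}$. Start from $a_1=1024\,nD$.

In group $j$ we have $1\le np_k\le200\,i\,4^i$ and $p_k\le1/2$. Since $4/\eta=1024$ and $2^{20i}\ge1024\cdot200\,i\,4^i$, this is an $(n,D)$-block. Its mass is at most $2^{1-J/2}$.

For $J$ large in terms of $D$, every atom $a$ of group $j$ satisfies
$$\log(a+1)\le\log(2a_1)+\sum_{J/2\le j'\le j}20(J-j')K_{j'}\le\log(2a_1)+\tfrac25\,2^j\le2^j.$$
The cost is therefore at most $\sum_jw_j\ell_j\le\varepsilon$.

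Summing over all $J/2\le j<J$ gives $\sum_j\sqrt{w_j/i}=\sqrt{\varepsilon\Gamma'_J}$. The discarded indices contribute at most $\sum_{i\geq1}2^{-i}=1$ to this sum. By Lemmas 13(a) and 14,
$$\sqrt n\,\Delta_n\ge\frac1{11}\sum_{j\text{ kept}}\sqrt{K_j2^{-j}w_j}\ge\frac{\sqrt{\varepsilon\Gamma'_J}-1}{165}.\tag{12}$$
Taking $J$ and $\Gamma'_J$ large proves the claim.

**Assembling the blocks.** Set $n_0=D_1=1$. For $r\ge1$, apply the claim with $D_r$ and $\varepsilon_r=2^{-r}\eta/(4n_{r-1})$ to get a block with $n_r>n_{r-1}$. Then choose $D_{r+1}$ larger than all its atoms.

Give $Y$ the atoms and masses of all these blocks, and put the remaining mass at $0$. The blocks after the $r$-th have total mass at most $\eta/(4n_r)$, so $Y$ carries every block. The variable $X=Y+V$ has density at most $1$ and satisfies $\mathbb E\Psi(|X|)\le\Psi(1)+1$. Moreover, $\sqrt{n_r}\,\Delta_{n_r}\ge1/\varepsilon_r\to\infty$. This completes the proof of Theorem 4. ∎

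### B.4 Proofs of the corollaries

**Proof of Corollary 5.** For $\Psi_*$ we have $\ell_j\ge1$ and $\ell_j\sim\log j$. Hence
$$\Gamma_J\le2+\frac{1+\log J}{\min_{j\ge J/2}\ell_j}$$
is bounded. The resulting guarantee is uniform in $\nu$, $\lambda$ and $F$, because $\Delta_n$ is largest for $\gamma=1$ and $F=\mathrm{id}$.

If $\Psi=o(\Psi_*)$, then $\max_{J/2\le j<J}\ell_j=o(\log J)$, while $\sum_{J/2\le j<J}1/(J-j)\ge\log(J/2)$. So $\Gamma_J\to\infty$. ∎

**Proof of Corollary 6.** *Upper bounds.* On $\mathcal C_p$ we can take $N=n/4$. For $\gamma\ne1$, use Theorem 1(ii) with $\log M=n^{1/(p+1)}$, together with Markov's inequality.

For $\gamma=1$ and $p\ge1$, use (11) with $\Psi=(\log^+)^p$ and $W\le1$. Here $\Gamma_J\le1+\log J$ if $p=1$, and $\Gamma_J$ is bounded if $p>1$.

For $\gamma=1$ and $p<1$, insert $r_j\le2^{-jp}$ in (10). Splitting at $2^j=N^{1/(p+1)}$ leaves two geometric sums, both $O(N^{1/2-p/(p+1)})$.

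*Lower bounds.* Appending independent uniform coordinates reduces the problem to $d=1$. In the next two constructions we use a single block with $D=1$ and put the remaining mass at $Y=0$. For large $n$ this gives $\mu\ge U/2$.

For any $\gamma$ and $p$, take $K=\lfloor cn^{1/(p+1)}\rfloor$ atoms with $p_k=1/(4gn)$, $b_k=\lceil1/\eta\rceil$ and $a_1=\lceil4n/\eta\rceil$. Then
$$\mathbb E(\log^+|X|)^p\le C_{p,\gamma}\,\frac Kn\,(K+\log n)^p\le1$$
for small $c$ and large $n$. Lemmas 13(b) and 14 give the order $n^{-p/(p+1)}$.

For $\gamma=p=1$, use (12) with $\varepsilon=1$, $\Psi=\log^+$ and $J=\lceil\log_4n\rceil$. Here $\Gamma'_J\ge\log(J/2)$. The bound passes from $4^J$ samples to $n$ samples, because adding an independent record to the sum cannot increase $\Delta_n$.

For $\gamma=1$ and $p>1$, take $\mu=U$ and let $B$ count the records above $1/2$. Testing the event $\{z>1/2,\ S_n>n/2\}$ gives
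$$n\Delta_n\ge\mathbb E\big[(B-n/2)\mathbf 1\{S_n>n/2\}\big].$$
The variables $B$ and $S_n$ have a fixed positive correlation. By the central limit theorem and uniform integrability, the right-hand side is of order $\sqrt n$. ∎

## Appendix C. Proofs of Section 5

The upper bounds in Theorem 7 follow from Theorem 1 with $N=n$ and $M_0=M$, together with $\Delta_n\le1$. For the lower bounds we use a random design, as in the coin-weighing argument of Erdős and Rényi (1963). Let $K_0=(32/\eta)^2$.

**Lemma 15.** *Let $\mathcal Z=\{0,\dots,K\}$ and $E_k=\{k\}$ for $1\le k\le K$. Let $T\ge K$ satisfy $\mathbb P(\sum_kB_k>T)\le\eta/2$. Suppose that $K\le d$, or that*
$$K\ge K_0\quad\text{and}\quad K\log(2eT/K)\le\frac d9\log((M+1)K).\tag{13}$$
*Then the cells are readable for some $L:\mathcal Z\to\{0,\dots,M\}^d$.*

*Proof.* Set $L(0)=0$. If $K\le d$, map $1,\dots,K$ to distinct unit vectors.

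Otherwise, draw $L(1),\dots,L(K)$ independently and uniformly. Let $\mathcal U$ be the set of vectors of $K$ nonnegative integers with sum at most $T$. We have $|\mathcal U|=\binom{\lfloor T\rfloor+K}K\le(2eT/K)^K$, so (13) gives
$$|\mathcal U|^2\le((M+1)K)^{2d/9}.$$
Suppose that $u,u'\in\mathcal U$ differ in more than $\eta K/2$ places. Applying Lemma 8 in each of the $d$ coordinates gives
$$\mathbb P\Big(\sum_k(u_k-u'_k)L(k)=0\Big)\le\Big(\frac4{(M+1)\sqrt{\eta K/2}}\Big)^d\le((M+1)K)^{-d/4}.$$
Since $2/9<1/4$, some choice of $L$ separates all such pairs. Fix it.

Let $\hat B$ be any $u\in\mathcal U$ with $\sum_ku_kL(k)=S_n$, or $0$ if there is none. When the true count vector lies in $\mathcal U$, at most $\eta K/2$ entries of $\hat B$ are wrong. Thus $\frac1K\sum_ke_k\le\eta$, which is readability when the masses are equal.

For unequal masses, use the fraction of weight $\sum_{k:u_k\ne u_k'}\sqrt{p_k}\big/\sum_k\sqrt{p_k}$ to measure errors, and the count above does not control it. We therefore state and use the lemma only when **$p_1=\dots=p_K$**, which holds in both applications below. ∎

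**Lower bound in Theorem 7 for $\gamma=1$.** Let $s=d\log(1+nM)/n$ and $K=\lfloor n\,\omega(s)^2/100\rfloor$. It suffices to obtain $\Delta_n\ge c\sqrt{(K+1)/n}$ for an absolute constant $c>0$.

If $K<K_0$, use a single cell, which is readable since $d\ge1$. Give it mass $1/2$ and apply Lemma 13(a) if $n\ge2$. If $n=1$, give it mass $1/4$ and apply Lemma 13(b). In both cases $\Delta_n\ge c/\sqrt n$, which is enough.

If $K\ge K_0$, take $P$ uniform on $\{1,\dots,K\}$ and $T=n$. By Lemmas 13(a) and 15, it remains to check (13) when $K>d$.

Put $s'=\min(s,1)$ and $\ell=\log(e/s')\ge1$, so that $K/n\le s'/(100\ell)$. The function $x\mapsto x\log(2e/x)$ increases on $(0,1]$. Hence
$$Q:=K\log\frac{2en}K\le\frac{ns'}{100\,\ell}\,(\log200+\ell+\log\ell)\le\frac d{10}\log(1+nM).$$
Now $\log(1+nM)\le\log((M+1)K)+\log(n/K)$, and $d\log(n/K)\le Q$ because $d<K$. So
$$Q\le\frac d{10}\log((M+1)K)+\frac Q{10},$$
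which gives (13).

**Lower bound in Theorem 7 for $\gamma\ne1$.** Let
$$K=\min\Big(n,\Big\lfloor\frac{d\log(1+dM)}{9\log(2e/\eta)}\Big\rfloor\Big).$$
It suffices to obtain $\Delta_n\ge c_\gamma(K+1)/n$. If $K<K_0$, a single cell of mass $1/(4gn)$ gives this, by Lemma 13(b).

Otherwise, give each of $K$ cells the mass $1/(4gn)$, put the remaining mass at $0$, and take $T=K/\eta$. Markov's inequality gives $\mathbb P(\sum_kB_k>T)\le\eta/4$. If $K>d$, then $(M+1)K\ge1+dM$, so (13) holds by the choice of $K$. Lemmas 15 and 13(b) now give $\Delta_n\ge K/(8gn)$. ∎
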